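# One-Shot Sufficient Dimension Reduction with Ill-Conditioned or Singular Local Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a central subspace of fixed dimension that is shared by $m$ heterogeneous nodes. Each node holds $n$ observations on $p$ sub-Gaussian predictors and sends one message. The bound of Xu, Zhu and Fan (2022) requires every local covariance matrix to be well conditioned, and it contains a bias of order $p/n$. We retain the linearity condition, a signal condition at each node, and nondegenerate local variances along the central subspace. In the other directions we impose a lower bound only on the average over nodes of the residual covariance matrices, so every local covariance matrix may be singular.

If $n\gtrsim p$, $1\le k\le p$ and $mk\gtrsim p$, messages of $O(kp)$ numbers give an error of order $p/(mnk)^{1/2}$ with high probability, with no bias term. If the local condition numbers are $O(\kappa)$ with $\kappa\le p$, and $n\gtrsim p\log p$, messages of $O(p)$ numbers give the error $\{\kappa p/(mn)\}^{1/2}$ for every $m$. We also prove a lower bound for all one-shot procedures with $b$ bits per node. When singular matrices are allowed, the squared minimax error is of exact order $\{p/(mn)\}\{1+p^2\log(n/p)/b\}$, provided that $n\gtrsim p^3$, $b\gtrsim p\log(n/p)$, $mb\gtrsim p^2\log(n/p)$ and $m$ exceeds a constant.

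*Key words and phrases:* Communication constraint, distributed estimation, heterogeneity, minimax rate, sliced inverse regression.

## 1. Introduction

Data collected at different sites may differ both in how the response depends on the predictors and in which predictors vary at all. A bacterial class can be absent from one batch, and two measurements can be collinear in another. In the American Gut data analyzed by Xu, Zhu and Fan (2022), all 27 batch covariance matrices have condition numbers above $10^{16}$. In such problems the sites may jointly identify a structure that none of them identifies alone.

Most one-shot distributed methods average local estimates. Examples are Lee et al. (2017) and Battey et al. (2018) for sparse regression, and Fan et al. (2019) for principal components. Averaging needs each local problem to be well posed, and it does not reduce the local bias. Gu and Chen (2023) weight the local estimates by information matrices and correct their bias, which allows more nodes but requires transmitting matrices.

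Suppose that node $j$ holds $n$ independent copies of $(x_j,Y_j)\in\mathbb R^p\times\mathbb R$, independently across $j=1,\ldots,m$, and let $N=nm$. We assume that, for a common $p\times d$ matrix $B$ with orthonormal columns,
$$Y_j\perp\!\!\!\perp x_j\mid B^Tx_j,\qquad E(x_j\mid B^Tx_j)\text{ is affine in }B^Tx_j. \tag{1.1}$$
The conditional distributions and the matrices $\Sigma_j=\operatorname{cov}(x_j)$ may vary with $j$. The loss is $\operatorname{dist}(\widehat B,B)=\|\widehat B\widehat B^T-BB^T\|_F$, where $\widehat B$ has orthonormal columns.

Xu, Zhu and Fan (2022) average local projections obtained by sliced inverse regression (Li (1991)) or cumulative slicing (Zhu, Zhu and Feng (2010)). Suppose that the eigenvalues of every $\Sigma_j$ lie between two positive constants and that $n\gtrsim dp$. Their Theorem 1 then gives
$$\|\operatorname{dist}(\widehat B,B)\|_{\psi_1}\le C\{(dp/N)^{1/2}+d^{1/2}p/n\}. \tag{1.2}$$
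Their Theorem 2 allows singular sample covariance matrices when $B$ has $s$ nonzero rows. It keeps the condition on the population matrices, adds an irrepresentable condition, and has a bias term of order at least $\{s\log(p)/n\}^{1/2}$.

Later work takes other routes. Cui et al. (2023) assume a common covariance matrix and communicate repeatedly. Li et al. (2025) reproduce pooled sliced inverse regression in two rounds by sending covariance matrices, and they also propose one-shot approximations. Zhu, Xu and Zhu (2025) and Li et al. (2026) give iterative semiparametric methods. Cai, Chakraborty and Kpotufe (2026) obtain sharp rates for a subspace shared by linear regressions, each with a well-conditioned design. To our knowledge, no existing result describes the accuracy attainable in one shot when the local matrices are ill conditioned or singular.

In this article we treat $d$ as fixed and measure local conditioning by a parameter $\kappa\in[1,\infty]$. The setting of (1.2) is $\kappa=1$, and $\kappa=\infty$ allows singular matrices. Under the conditions in Section 2.3, we prove three results.

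1. For $\kappa\le p$ and $n\gtrsim p\log(2\kappa)$, the bound (1.2) can be replaced by $(\kappa p/N)^{1/2}+e^{-cn/p}$ at the same order of communication. The second term is absent when $n\gtrsim p\log(2p)$.
2. For any $\kappa$, sending $O(k)$ vectors gives the error $p/(Nk)^{1/2}$ with high probability, if $n\gtrsim p$, $k\le p$ and $mk\gtrsim p$. For sparse $B$, the same holds with $s\log(ep/s)$ in place of $p$, by a combinatorial search.
3. Without sparsity, we bound the error of every one-shot procedure from below. Under the conditions of Corollary 1, the bounds agree up to constants in two regimes. They agree up to a logarithm whenever $n/p\ge\min(\kappa,p^2/b)$, where $b$ is the number of bits per node.

Instead of an estimate of $B$, each node describes a random matrix whose mean annihilates $B$ exactly. Eliminating unit-specific coefficients through moment restrictions is familiar from panel data (Chamberlain (1992)), and Dereziński and Mahoney (2019) use determinants to avoid inversion bias. We combine these ideas with Hessian sketching (Pilanci and Wainwright (2016)) and unbiased rounding (Alistarh et al. (2017)).

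For the lower bound, we control Fisher information by message length, in the spirit of Barnes, Han and Özgür (2020). Arjevani and Shamir (2015) showed that one-round minimization of quadratic functions can require order $p^2$ bits. Our bound is statistical and gives a tradeoff among $b$, $n$ and $\kappa$.

## 2. Distributed Estimation

Node $j$ uses a fixed map $f_j:\mathbb R\to\mathbb R^H$ with $\|f_j(y)\|\le1$, such as a vector of slice indicators. Define
$$\mu_j=\operatorname{cov}\{x_j,f_j(Y_j)\},\qquad \Theta_j=B(B^T\Sigma_jB)^{-1}B^T\mu_j,$$
$$Q_j=\Sigma_j-\Sigma_jB(B^T\Sigma_jB)^{-1}B^T\Sigma_j .$$
By (1.1), $\mu_j=\Sigma_j\Theta_j$. The matrix $Q_j$ is the covariance of the residual of $x_j$ given $B^Tx_j$, and $Q_jB=0$.

Suppose that $B$ has at most $s$ nonzero rows, and fix an integer $\ell\ge s\log(ep/s)$. Without sparsity we take $s=\ell=p$. Put
$$r=(\ell/n)^{1/2},\qquad \bar\kappa=\min(\kappa,n/\ell),\qquad \lambda_n=\log(e+n/p).$$
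The values $d$, $s$, $\kappa$ and the constant $L$ of Section 2.3 are known. Positive constants $c,C,c_0,C_0,\ldots$ depend only on $L$ and $H$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|Z\|_h=(E|Z|^h)^{1/h}$, and $\|Z\|_{\psi_i}=\sup_{h\ge1}h^{-1/i}\|Z\|_h$.

For an array $Z$, let $[Z]_\tau$ round each entry independently to an adjacent multiple of $\tau$, with probabilities that preserve its mean. An integer $i$ has a prefix code of length $O\{\log(2+i^2)\}$. By Jensen's inequality, if $Z$ has $D$ entries, the expected number of bits needed for $[Z]_\tau$ is at most
$$CD\log\{2+E\|Z\|_F^2/(D\tau^2)\}. \tag{2.1}$$

Both algorithms start with the same local computation, in which we drop the index $j$. Pair the observations and form $z=(x-x')/\sqrt2$ and $u=\{f(Y)-f(Y')\}/\sqrt2$. Then $Ezz^T=\Sigma$ and $Ezu^T=\Sigma\Theta$. Divide the pairs into folds labeled $*,0,1,\ldots,d$, each of size $n_0=\lfloor n/(2d+4)\rfloor$. Let $\widehat\Sigma_i$ and $\widehat\mu_i$ be the averages of $zz^T$ and $zu^T$ in fold $i$.

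On fold $*$, let $\widehat\Theta$ minimize $\sum\|u-\Phi^Tz\|^2$ over $p\times H$ matrices $\Phi$ with at most $s$ nonzero rows and $\|\Phi\|_F^2\le L$. Let $(l_i,v_i)$, $i\le d$, be the leading eigenpairs of $\widehat\Theta^T\widehat\Sigma_*\widehat\Theta$. Let $R$ have columns $v_i/\max(l_i,L^{-3}/2)^{1/2}$, and set
$$W=(w_1,\ldots,w_d)=[\widehat\Theta R]_{n^{-1/2}} .$$
We call fold $*$, together with $W$, the pilot.

Next, let $\Gamma$ and $\Xi$ be the $d\times d$ and $d\times p$ matrices whose $i$th rows are $w_i^T\widehat\mu_iR$ and $w_i^T\widehat\Sigma_i$. Thus, different rows use different folds. With $\operatorname{adj}$ denoting the adjugate, define
$$\omega=[\det\Gamma]_{n^{-1/2}},\qquad K=[\operatorname{adj}(\Gamma)\Xi]_{n^{-1/2}},\qquad \Pi=\omega I-WK. \tag{2.2}$$

From the message of node $j$, the server builds a $p\times p$ matrix $T_j$. Given an average $\overline T$ of these matrices, it computes
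$$\widehat B=\operatorname{argmin}\{|\overline TV|_s:\ V^TV=I_d,\ V\text{ has at most }s\text{ nonzero rows}\}. \tag{2.3}$$
Here $|A|_s$ is the largest Frobenius norm of a submatrix formed by at most $2s$ rows of $A$. When $s=p$, the pilot is a convex program and (2.3) is a singular value decomposition. When $s<p$, both involve a search over supports.

### 2.1. Case I: The local condition numbers are moderate

Let $s=\ell=p$ and $\kappa\le p$. A node can then invert its covariance matrix approximately, by iterating on fresh batches. One further pair of vectors removes the remaining bias. Let $\chi=1$ if $n\ge C_0p\log(2p)$ and $\chi=0$ otherwise, and put
$$\rho=(\kappa p/N)^{1/2}+(1-\chi)e^{-cn/p}.$$

**Algorithm 1.**

1. Set $G=(\widehat\Sigma_*+\kappa^{-1}I)^{-1}/2$ and $J=\lfloor c_0n/p\rfloor$. Take disjoint batches from fold 0, of sizes $n_t=\lceil n_0\{J^{-1}+(J-t+1)^{-2}\}/8\rceil$ for $t\le J$. Denote their moments by $\widehat\Sigma_{0t}$ and $\widehat\mu_{0t}$.
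2. Starting from $\Phi_0=W$, compute $\Phi_t=\Phi_{t-1}+G(\widehat\mu_{0t}R-\widehat\Sigma_{0t}\Phi_{t-1})$. Also compute $\widehat U=(I-G\widehat\Sigma_{0J})\cdots(I-G\widehat\Sigma_{01})$.
3. Send $W$, $\omega$, $K$ and $\Phi'=[\Phi_J]_{(\kappa/n)^{1/2}}$. If $\chi=1$, also send a vector $\xi$ of $p$ independent random signs and $y=[\widehat U\xi]_{n^{-2}}$. The server forms $T_j=\omega I-\Phi'K-\chi y\xi^T\Pi$.
4. For $g=1,2,4,\ldots$ with $g\le m$, apply (2.3) to $g$ disjoint groups of $\lfloor m/g\rfloor$ nodes. Let $\widehat B_g$ be the group estimate at the center of the smallest ball containing more than half of the group estimates. For $g>m$, let $\widehat B_g$ be the left singular vectors of $W_1$.
5. Return $\widehat B_{a1}=\widehat B_g$ for the smallest $g$ such that $\operatorname{dist}(\widehat B_g,\widehat B_{g'})\le2C_*g'\rho$ for all $g'\ge g$.

Steps 4 and 5 serve only to give exponential tails. They follow Hsu and Sabato (2016) and Devroye et al. (2016).

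### 2.2. Case II: The local covariance matrices may be singular

Now let $\kappa$ and $s$ be arbitrary. A node may be unable to estimate $\Theta_j$, so it also tells the server in which directions its predictors vary. Fix an integer $1\le k\le\ell$.

**Algorithm 2.**

1. Send $W$, $\omega$, $K$ and $\Delta=[\widehat\mu_0R-\widehat\Sigma_0W]_{n^{-1/2}}$.
2. For the first $k$ vectors $z_i$ of fold 0, send two independent roundings $z_i'$ and $z_i''$, each with mesh $\bar\kappa^{-1/2}$.
3. The server forms $\widetilde\Sigma=k^{-1}\sum_{i\le k}z_i'z_i''^T$ and $T_j=\widetilde\Sigma\Pi-\Delta K$.
4. Return the solution $\widehat B_{a2}$ of (2.3), with $\overline T=m^{-1}\sum_jT_j$.

### 2.3. The nonasymptotic error bounds

In addition to (1.1), we assume the following for every $j$.

(C1) $\|\alpha^T(x_j-Ex_j)\|_{\psi_2}\le L(\alpha^T\Sigma_j\alpha)^{1/2}$ for all $\alpha\in\mathbb R^p$.

(C2) $(L\kappa)^{-1}I\preceq\Sigma_j\preceq LI$ and $B^T\Sigma_jB\succeq L^{-1}I_d$. Moreover, $\overline Q=m^{-1}\sum_jQ_j\succeq L^{-1}(I-BB^T)$.

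(C3) The $d$th singular value of $\mu_j$ is at least $L^{-1}$.

If all eigenvalues of all $\Sigma_j$ lie in $[L^{-1},L]$, then (C2) holds with $\kappa=1$.

For an example with $\kappa=\infty$, let $d=1$ and let the first entry of $B$ be bounded away from zero. Split the other predictors into two groups. Let one group be constant at half of the nodes and the other be constant at the remaining nodes, with all nonconstant predictors independent standard normal. Then (C2) holds, although no node identifies $B$.

Condition (C3) covers both kernels used by Xu, Zhu and Fan (2022), when they have rank $d$. Let $f_j$ be the vector of slice indicators, with slice probabilities $p_h$.

* The sliced kernel is at most $\mu_j\mu_j^T/\min_hp_h$.
* The cumulative kernel is at most $2H\mu_j\mu_j^T+2L\max_hp_h\,I$. Indeed, $\operatorname{cov}\{x_j,I(Y_j\le y)\}$ is a partial sum of the columns of $\mu_j$, plus a vector of squared norm at most $L\max_hp_h$.

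For a continuous response, a lower bound on the $d$th eigenvalue of either kernel therefore gives (C3) with a bounded $H$. The cumulative kernel has trace at most $L/4$, so $d$ is bounded in that case too.

The first lemma controls the pilot in the prediction norm, where no lower bound on $\Sigma$ is needed. Put $\Psi=\Theta R$ and
$$\varepsilon=\|\Sigma^{1/2}(W-\Psi)\|_F+\|\Psi^T\Sigma\Psi-I_d\|_F.$$

**Lemma 1.** *Assume (C1)–(C3) and $n\ge C_0\ell$. Then $\|R\|$, $\|W\|_F$, $\|\Psi\|_F$ and $\varepsilon$ are at most $C$. Moreover, $\operatorname{pr}[\varepsilon>C\{(\ell+t)/n\}^{1/2}]\le2e^{-t}$ for all $t\ge0$.*

Let $E_*$ denote expectation given the pilots, and let $\Pi^\circ=E_*(\omega I-\Psi K)$.

**Lemma 2.** *Under the conditions of Lemma 1, for every value of the pilot,*
$$\Pi^\circ B=0,\qquad \|\Pi^\circ\|+\|E_*K\|\le C,\qquad |E_*\omega-1|+\|\Sigma\Pi^\circ-Q\|\le C\varepsilon .$$
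*For unit $\beta$ and $2\le h\le2\ell$, the conditional $L_h$ norms of $\omega-E_*\omega$ and $\|(K-E_*K)\beta\|$ are at most $C(h/n)^{1/2}$.*

The identity $\Pi^\circ B=0$ holds even for a poor pilot. This is why pilot errors do not accumulate as $m$ grows.

**Theorem 1.** *Assume (1.1) and (C1)–(C3), with $s=p$, $1\le\kappa\le p$ and $n\ge C_0p\log(2\kappa)$. Algorithm 1 sends at most $Cp\lambda_n$ bits per node in expectation. For every $m\ge1$,*
$$\|\operatorname{dist}(\widehat B_{a1},B)\|_{\psi_1}\le C\Big[\Big(\frac{\kappa p}N\Big)^{1/2}+e^{-cn/p}\,I\{n<C_0p\log(2p)\}\Big].$$

At $\kappa=1$, this bound is at most a constant multiple of (1.2) for all $n$ and $m$. The next theorem needs no lower bound on the smallest local eigenvalues.

**Theorem 2.** *Assume (1.1) and (C1)–(C3), with $\kappa\in[1,\infty]$. Let $n\ge C_0\ell$, $1\le k\le\ell$ and $mk\ge C_0\ell$. Algorithm 2 sends at most $Cp\{k\log(1+\bar\kappa)+\lambda_n\}$ bits per node in expectation. With probability at least $1-e^{-\ell}$,*
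$$\operatorname{dist}(\widehat B_{a2},B)\le\frac{C\ell}{(Nk)^{1/2}} .$$

For fixed $n$, this error decreases as $m^{-1/2}$ without a floor. The choice $k=\ell$ gives $(\ell/N)^{1/2}$. In the sparse case the theorem needs only $n\gtrsim s\log(ep/s)$, and no irrepresentable condition.

The slices may also be sample quantiles of a reserved half of the local responses. For a continuous response with the kernel bounds above, (C3) then fails at a given node with probability at most $2e^{-cn}$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Condition (C3) enters the upper bounds only through the tail bound in Lemma 1, which absorbs this event. Hence, both theorems remain valid.

### 2.4. The lower bound

Let $\mathcal P$ be the class of distributions satisfying (1.1) and (C1)–(C3), with $s=\ell=p$. In a *$b$-bit one-shot procedure*, each node sends one prefix-coded message computed from its data and from private and shared randomness. The expected length of each message must be at most $b$ under every member of $\mathcal P$.

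For a random vector $V$ and side information $O$, let $\mathcal I(V\mid O)=E\|\nabla\log\pi(V\mid O)\|^2$, where $\pi$ is the conditional density. The following lemma limits what a short description of a matrix reveals about its action on a random direction.

**Lemma 3.** *Let $Z$ be a random $q\times q$ matrix with finite second moments, where $q\ge2$. Suppose that the Kullback–Leibler divergence of its law given $O$ from the standard Gaussian law has expectation at most $(q-1)\eta$. Let $a$ be uniform on the unit sphere and let $v\sim N(0,I_q)$, independent of each other and of $(Z,O)$. For all $\tau>0$,*
$$\mathcal I(\tau^{1/2}Za+v\mid a,O)\le\frac{C\eta}{\log(1+\tau\eta/q)} .$$

**Theorem 3.** *Let $L$ exceed a constant depending only on $d$. Suppose that $H\ge d$, $p\ge d+6$, $n\ge p$, $m\ge2$ and $b\ge p\lambda_n$, and let $\bar\kappa=\min(\kappa,n/p)$. For every $b$-bit one-shot procedure, there is a member of $\mathcal P$ under which, with probability at least $1/2$,*
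$$\operatorname{dist}(\widehat B,B)^2\ge c\,\frac pN\Big\{1+\frac{p^2}b\log\Big(1+\frac{\bar\kappa b}{p^2}\Big)\Big\}.$$

Let $\mathcal R$ be the infimum of the radii $t$ for which some $b$-bit one-shot procedure has $\operatorname{pr}\{\operatorname{dist}(\widehat B,B)\ge t\}<1/2$ throughout $\mathcal P$.

**Corollary 1.** *In the setting of Theorem 3, suppose that $n\ge C_1p\log(2p)$, $m\ge C_1$, $b\ge C_1p\lambda_n$ and $mb\ge C_1p^2\log(1+\bar\kappa)$. Then*
$$\mathcal R^2\le C\,\frac pN\min\Big\{\kappa,\ 1+\frac{p^2}b\log(1+\bar\kappa)\Big\}.$$
*This bound is attained up to constants in each of the following cases.*

*(i) If $\kappa\le\min(n/p,\,p^2/b)$, then $\mathcal R^2\asymp\kappa p/N$.*

*(ii) If $\bar\kappa\ge(p^2/b)^2$, then $\mathcal R^2\asymp(p/N)\{1+p^2\log(1+\bar\kappa)/b\}$.*

*Whenever $n/p\ge\min(\kappa,p^2/b)$, the bound is sharp up to a factor $C\log(1+\bar\kappa)$.*

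Part (i) shows that, with short messages, the factor $\kappa$ in Theorem 1 cannot be improved. Part (ii) applies to every admissible $b$ when $\kappa=\infty$ and $n\ge p^3$. In that case, order $p^2\log(n/p)$ bits per node are necessary and sufficient for the rate $(p/N)^{1/2}$. For $\kappa=1$, order $p\log(n/p)$ bits suffice.

## 3. Conclusion

A shared central subspace can be estimated in one shot, without a bias floor, even when no node identifies it. Poor local conditioning costs either accuracy or communication, and Corollary 1 determines this cost in two regimes.

Several questions remain. A logarithmic gap separates the two regimes, and the gap can be larger when $n/p<\min(\kappa,p^2/b)$. For $s<p$, Algorithm 2 is combinatorial and we do not claim that it is optimal. Finally, we assume that the tuning parameters are known, and we have not tracked the dependence on $d$ and $H$.

## Supplementary Material

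We use the following facts (Vershynin (2018)).

* A product of two sub-Gaussian variables is sub-exponential, with $\psi_1$ norm at most $C$ times the product of their $\psi_2$ norms.
* An average of $k$ independent centered variables with $\psi_1$ norms at most one has $L_h$ norm at most $C\{(h/k)^{1/2}+h/k\}$. This is Bernstein's inequality.
* For $k\ge p$ independent isotropic sub-Gaussian vectors and $t\le k$, the sample second-moment matrix is within $C\{(p+t)/k\}^{1/2}$ of $I$ with probability at least $1-2e^{-t}$. Its mean squared error in operator norm is at most $Cp/k$.

### S1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We have $\operatorname{tr}(\Theta^T\Sigma\Theta)\le\operatorname{tr}\operatorname{cov}\{f(Y)\}\le1$. Hence $\|\Theta\|_F^2\le L$ by (C2), and $\Theta$ is feasible. The deterministic bounds follow from the definitions. Rounding preserves zeros, so it changes $\widehat\Theta R$ by at most $(sd/n)^{1/2}$ in Frobenius norm.

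Let $\epsilon_t=C\{(\ell+t)/n\}^{1/2}$. Since $\varepsilon$ is bounded, we may assume that $\epsilon_t$ is below a small constant. For each support of size at most $2s$, take a $1/4$-net of the unit sphere of the seminorm $\|\Sigma^{1/2}\alpha\|$. Null vectors of this seminorm have $\alpha^Tz=0$ almost surely. The nets contain at most $e^{C\ell}$ points in total. By Bernstein's inequality, with probability at least $1-2e^{-t}$, all $2s$-sparse $\alpha$ satisfy
$$|\alpha^T(\widehat\Sigma_*-\Sigma)\alpha|\le\epsilon_t\,\alpha^T\Sigma\alpha,\qquad \|\alpha^T(\widehat\mu_*-\widehat\Sigma_*\Theta)\|\le\epsilon_t\|\Sigma^{1/2}\alpha\| .$$

For $D=\widehat\Theta-\Theta$, optimality gives $\operatorname{tr}(D^T\widehat\Sigma_*D)\le2\langle D,\widehat\mu_*-\widehat\Sigma_*\Theta\rangle$. Therefore,
$$\|\Sigma^{1/2}D\|_F\le C\epsilon_t,\qquad \|\widehat\Theta^T\widehat\Sigma_*\widehat\Theta-\Theta^T\Sigma\Theta\|\le C\epsilon_t .$$
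Since $\Theta^T\Sigma\Theta\succeq\mu^T\mu/L$, condition (C3) gives $l_d\ge L^{-3}/2$. Then $R^T\widehat\Theta^T\widehat\Sigma_*\widehat\Theta R=I_d$, and so $\varepsilon\le C\epsilon_t$. ∎

*Proof of Lemma 2.* Both $\det\Gamma$ and the entries of $\operatorname{adj}(\Gamma)\Xi\beta$ are sums of products with one factor from each of the folds $1,\ldots,d$. Given the pilot, these factors are independent. Each has a bounded mean and an $L_h$ deviation of at most $C(h/n)^{1/2}\le C$. Replacing the factors by their means one at a time gives the moment bounds. Rounding adds a centered term with $\psi_2$ norm at most $Cn^{-1/2}$.

Independence also gives
$$E_*\omega=\det\bar\Gamma,\qquad E_*K=\operatorname{adj}(\bar\Gamma)W^T\Sigma,\qquad\text{where }\bar\Gamma=W^T\Sigma\Psi .$$
These quantities are bounded. Write $\Psi=BA$ and $X=W^T\Sigma B$, so that $\bar\Gamma=XA$. Then
$$\Psi(E_*K)B=BA\operatorname{adj}(A)\operatorname{adj}(X)X=\det(\bar\Gamma)B,$$
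which proves $\Pi^\circ B=0$.

If $\varepsilon$ is below a small constant, then $A$ is invertible and $Q=\Sigma-\Sigma\Psi(\Psi^T\Sigma\Psi)^{-1}\Psi^T\Sigma$. Moreover, $\bar\Gamma$ and $\Psi^T\Sigma\Psi$ are $I_d+O(\varepsilon)$, and $W^T\Sigma=\Psi^T\Sigma+O(\varepsilon)$. The remaining inequality follows. For larger $\varepsilon$, it follows from boundedness. ∎

We also need a deterministic property of (2.3). Suppose that $a^T\overline Ta\ge c$ for all $2s$-sparse unit vectors $a$ with $B^Ta=0$. Then
$$\operatorname{dist}(\widehat B,B)\le3|\overline TB|_s/c. \tag{S.1}$$
Indeed, $D=(I-BB^T)\widehat B$ has at most $2s$ nonzero rows, and $|\overline TD|_s\le|\overline T\widehat B|_s+|\overline TB|_s\le2|\overline TB|_s$. Thus,
$$c\|D\|_F^2\le\langle D,\overline TD\rangle\le2\|D\|_F|\overline TB|_s .$$
Finally, $\operatorname{dist}(\widehat B,B)=\sqrt2\|D\|_F$.

### S2. Proof of Theorem 1

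*The local iteration.* Let $\mathcal G$ be the event $\Sigma/2\preceq\widehat\Sigma_*\preceq2\Sigma$, so that $\operatorname{pr}(\mathcal G^c)\le2e^{-c_1n}$. Put $\widetilde G=\Sigma^{1/2}G\Sigma^{1/2}$ and $S_t=\Sigma^{-1/2}\widehat\Sigma_{0t}\Sigma^{-1/2}$. On $\mathcal G$, the eigenvalues of $\widetilde G$ lie in $[1/(4+2L),1]$. In every case $\|\widetilde G\|\le Lp$.

We have $E\|S_t-I\|^2\le Cp/n_t\le Cc_0$. For small $c_0$, it follows that on $\mathcal G$,
$$E_*\|I-\widetilde GS_t\|^2\le\varrho^2,\qquad \varrho=1-1/(8+4L).$$
The batches are independent, so
$$U:=E_*\widehat U=(I-G\Sigma)^J,\qquad E_*\Phi_t=\Psi+(I-G\Sigma)^t(W-\Psi).$$
The centered iterate $D_t=\Sigma^{1/2}(\Phi_t-E_*\Phi_t)$ satisfies $D_t=(I-\widetilde GS_t)D_{t-1}+\widetilde G\zeta_t$, where
$$\zeta_t=\Sigma^{-1/2}\{\widehat\mu_{0t}R-\Sigma\Psi-(\widehat\Sigma_{0t}-\Sigma)E_*\Phi_{t-1}\}.$$
On $\mathcal G$ we have $\|\Sigma^{1/2}E_*\Phi_{t-1}\|_F\le C$, and hence $E_*\|\zeta_t\|_F^2\le Cp/n_t$. Writing $\vartheta^2=E_*\|\widehat U\|^2$, we obtain on $\mathcal G$
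$$(E_*\|D_J\|_F^2)^{1/2}\le C\sum_{t\le J}\varrho^{J-t}(J-t+1)(p/n)^{1/2}\le C(p/n)^{1/2},\qquad \vartheta^2\le L^2\kappa\varrho^{2J}.$$

On $\mathcal G^c$, the same recursions bound $E_*\|\Phi_J-E_*\Phi_J\|_F^2$ and $\vartheta^2$ by $(Cp)^{6J}$. This is at most $e^{c_1n/2}$ for small $c_0$. Since $n\ge C_0p\log(2\kappa)$, we conclude that
$$E\|\Phi'-E_*\Phi'\|_F^2\le C\kappa p/n,\qquad E\vartheta^2\le e^{-2cn/p}. \tag{S.2}$$
When $\chi=1$, the last bound is at most $n^{-4}$. Lemma 2 gives $E_*\|K-E_*K\|_F^2\le Cp/n$. The bit count now follows from (2.1).

*One group of nodes.* Given the pilot, $(\omega,K)$ is independent of $(\Phi',y,\xi)$. Therefore,
$$E_*T=\begin{cases}\Pi^\circ-U\Pi^\circ,&\chi=1,\\ \Pi^\circ-U(W-\Psi)E_*K,&\chi=0.\end{cases}$$
Hence $\|E_*T-\Pi^\circ\|\le C\vartheta$ and $\|E_*TB\|_F\le C(1-\chi)\vartheta$. When $\chi=1$, we also have $E\|y\xi^T\Pi\|_F^2\le Cp^2n^{-4}$. Together with (S.2) and Lemma 2, this gives $E\|T-E_*T\|_F^2\le C\kappa p/n$.

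Consider a group of $m'$ nodes. By Markov's inequality, with probability at least $3/4$,
$$\|\overline T-E_*\overline T\|_F\le C\Big(\frac{\kappa p}{nm'}\Big)^{1/2},\qquad \frac1{m'}\sum_j\varepsilon_j\le Cr,\qquad \frac1{m'}\sum_j\vartheta_j\le Ce^{-cn/p}.$$
A unit vector $a$ with $B^Ta=0$ has $a^T\Pi_j^\circ a=E_*\omega_j\ge1-C\varepsilon_j$. On the event above, $a^T\overline Ta\ge1/2$ if $\kappa p/(nm')$ is small. By (S.1), the error of the group estimate is then at most
$$C[\{\kappa p/(nm')\}^{1/2}+(1-\chi)e^{-cn/p}].$$
If $\kappa p/(nm')$ is not small, the same bound holds because the loss is bounded.

*Exponential tails.* For $g\le m$, each group error is at most $Cg^{1/2}\rho$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of the groups with probability at least $1-e^{-g/8}$. The error of $\widehat B_g$ is then at most three times this radius.

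For $g>m$, we have $\|W_1-\Psi_1\|_F\le(L\kappa)^{1/2}\varepsilon_1$. If $\varepsilon_1\le1/2$, the smallest singular value of $\Psi_1$ is at least $(2L)^{-1/2}$. Thus, in all cases, $\operatorname{dist}(\widehat B_g,B)\le C\kappa^{1/2}\varepsilon_1$. By Lemma 1, this is at most $C(\kappa pg/n)^{1/2}\le Cg\rho$ with probability at least $1-2e^{-g}$.

Choose $C_*$ large. For each power of two $g$, with probability at least $1-Ce^{-g/8}$, every $\widehat B_{g'}$ with $g'\ge g$ has error at most $C_*g'\rho$. Step 5 then selects an index at most $g$, so $\operatorname{dist}(\widehat B_{a1},B)\le3C_*g\rho$. This tail bound proves the theorem. ∎

### S3. Proof of Theorem 2

The expected squared Frobenius norms of $W$, $\omega$, $K$ and $\Delta$ are at most $C(1+p/n)$, and $E\|z_i\|^2\le Lp$. The bit count follows from (2.1).

Given the pilot, $(\widetilde\Sigma,\Delta)$ is independent of $(\omega,K)$ and has mean $(\Sigma,\Sigma(\Psi-W))$. Hence,
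$$E_*T=\Sigma\Pi^\circ,\qquad E_*TB=0 .$$

Fix unit vectors $a,\beta$ and $2\le h\le2\ell$. Let $r_\beta=r$ if $\beta\in\operatorname{span}(B)$, and $r_\beta=1$ otherwise. We claim that
$$\nu=\|\Sigma^{1/2}\Pi\beta\|+\bar\kappa^{-1/2}\|\Pi\beta\|\quad\text{satisfies}\quad\|\nu\|_h\le Cr_\beta. \tag{S.3}$$
By Lemma 2, $\|\Pi\beta\|$ has $L_h$ norm at most $C$, which settles the case $r_\beta=1$.

If $\beta\in\operatorname{span}(B)$, then $E_*\Pi\beta=(\Psi-W)E_*K\beta$. Lemmas 1 and 2 bound the $L_h$ norm of the first term of $\nu$ by $Cr$. If $\bar\kappa=\kappa$, the second term is at most $L^{1/2}$ times the first. Otherwise, $\bar\kappa^{-1/2}=r$. This proves (S.3).

Now decompose $Z=a^T(T-E_*T)\beta$ as
$$Z=a^T(\widetilde\Sigma-\Sigma)\Pi\beta+a^T\Sigma(\Pi-E_*\Pi)\beta-\{a^T\Delta K\beta-E_*(a^T\Delta K\beta)\}.$$
Given the pilot and $\Pi$, the first term is an average of $k$ independent centered variables with $\psi_1$ norms at most $C\nu$. The other two terms have $L_h$ norms at most $C(h/n)^{1/2}$, by Lemma 2, Bernstein's inequality and the conditional independence of $\Delta$ and $K$. Since $k\le\ell$, we have $n^{-1/2}\le r_\beta k^{-1/2}$. Thus,
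$$\|Z\|_h\le Cr_\beta\{(h/k)^{1/2}+h/k\},\qquad 2\le h\le2\ell .$$

The variables $Z_1,\ldots,Z_m$ from the different nodes are independent and centered. Symmetrize their sum and expand its moment of order $2\ell$. Only even individual moments of order at most $2\ell$ appear. These are dominated by the moments of $Cr_\beta(k^{-1/2}\zeta+k^{-1}\zeta')$, where $\zeta$ is standard normal and $\zeta'$ is an independent standard Laplace variable. Bernstein's inequality for the dominating variables, together with $mk\ge\ell$, gives
$$\|a^T(\overline T-E_*\overline T)\beta\|_{2\ell}\le Cr_\beta\{\ell/(mk)\}^{1/2}.$$

Take $1/4$-nets of the unit spheres on all supports of size at most $2s$. A maximum over $e^{C\ell}$ variables increases the $L_{2\ell}$ bound by at most a constant factor. Lemmas 1 and 2 also bound the $L_{2\ell}$ norm of $\|E_*\overline T-\overline Q\|$ by $Cr$. By Markov's inequality, with probability at least $1-e^{-\ell}$,
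$$|\overline TB|_s\le Cr\Big(\frac\ell{mk}\Big)^{1/2},\qquad \sup_{a,\beta}|a^T(\overline T-\overline Q)\beta|\le C\Big(\frac\ell{mk}\Big)^{1/2}+Cr,$$
where the supremum is over $2s$-sparse unit vectors. For large $C_0$, the second bound is at most $1/(2L)$. Condition (C2) and (S.1) complete the proof. ∎

### S4. Proof of Lemma 3

We use three properties of Fisher information.

* It cannot decrease under further conditioning, because the coarser score is a conditional expectation of the finer one.
* It is unchanged when a function of the conditioning variables is added to the vector.
* It satisfies de Bruijn's identity (Stam (1959)). If $V$ has finite second moments and $v$ is an independent standard normal vector, the differential entropy $\mathsf h(V+t^{1/2}v)$ has derivative $\mathcal I(V+t^{1/2}v)/2$ in $t>0$.

Let $a_1,\ldots,a_q$ be a uniformly random orthonormal basis, independent of $(Z,O,v)$. Put $V=Za_2$ and $O'=(O,a_1,a_2,Za_1)$. In this basis, the standard Gaussian matrix has independent columns. Apply the chain rule for divergence to $Za_1,\ldots,Za_q$. By convexity and exchangeability, each of the last $q-1$ terms is at least the expected divergence of $V$ given $O'$ from $N(0,I_q)$. That expected divergence is therefore at most $\eta$.

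Write $\mathsf h_t=\mathsf h(V+t^{1/2}v\mid O')$. The divergence bound and the cross-entropy bound against $N(0,I_q)$ give
$$\mathsf h_0\ge\frac q2\log(2\pi)+\frac12E\|V\|^2-\eta,\qquad \mathsf h_t\le\frac q2\log(2\pi)+\frac12(E\|V\|^2+qt).$$

Let $\mathcal I^*$ be the information to be bounded. For any $t\ge1/\tau$, we may realize the uniform direction as
$$a=\{1-(\tau t)^{-1}\}^{1/2}a_1+(\tau t)^{-1/2}a_2 .$$
Conditioning on $O'$ then yields
$$\mathcal I^*\le\mathcal I(t^{-1/2}V+v\mid O')=2t\,\frac{d\mathsf h_t}{dt}.$$
Divide by $t$ and integrate from $1/\tau$ to $t_1=e/\tau+\eta/q$. Since $\mathsf h_t$ is nondecreasing,
$$\mathcal I^*\log(\tau t_1)\le2(\mathsf h_{t_1}-\mathsf h_0)\le2\eta+qt_1 .$$
With $x=\tau\eta/q$, we obtain $\mathcal I^*\le3(q/\tau)(1+x)/\log(e+x)$. The lemma follows because $(1+x)/\log(e+x)\le Cx/\log(1+x)$ for all $x>0$. ∎

### S5. Proof of Theorem 3

Write $\Upsilon=1+(p^2/b)\log(1+\bar\kappa b/p^2)$, and note that $\Upsilon\le2\bar\kappa$. Shared randomness is included in every conditioning below.

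*A subfamily of $\mathcal P$.* Let $q=\lfloor(p-d)/2\rfloor\ge3$. If $p-d$ is odd, we append one independent standard normal predictor and otherwise ignore it. For $\theta=(\gamma,\delta)\in\mathbb R^q\times\mathbb R^q$, let $B_\theta$ have the orthogonal columns $(\mathbf e_1,\theta)$ and $(\mathbf e_i,0)$, $2\le i\le d$, where $\mathbf e_i$ are the coordinate vectors of $\mathbb R^d$. Normalizing these columns gives $B$.

Let $S$ be a vector of $d$ independent random signs. Let $Y$ encode $S$, and let $f(Y)$ be $d^{-1/2}S$, padded with zeros. At node $j$, take
$$x\mid S\sim N(\Lambda_jB_\theta S,\Lambda_j),\qquad \Lambda_j=\operatorname{diag}(I_d,\Lambda_j').$$
The matrices $\Lambda'_j$ are defined by their quadratic forms,
$$\theta^T\Lambda_j'\theta=\begin{cases}\|\gamma\|^2+\|\delta\|^2/\bar\kappa,&j\text{ even},\\ \|\gamma\|^2/\bar\kappa+\|D_j\gamma+\delta\|^2,&j\text{ odd},\end{cases}$$
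where $D_j$ is a $q\times q$ matrix with $\|D_j\|\le3$. We have $\|\theta\|^2\le19(\|\gamma\|^2+\|D_j\gamma+\delta\|^2)$, and each parity accounts for at least a third of the nodes. Hence,
$$(19\bar\kappa)^{-1}I\preceq\Lambda_j'\preceq19I,\qquad m^{-1}\sum_j\Lambda_j'\succeq I/57 .$$

The law of $S$ given $x$ depends only on $B_\theta^Tx$. The residual $x-\Lambda_jB_\theta(B_\theta^T\Lambda_jB_\theta)^{-1}B_\theta^Tx$ is centered and independent of $(S,B_\theta^Tx)$. This verifies (1.1).

Also, $\Sigma_j=\Lambda_j+\Lambda_jB_\theta B_\theta^T\Lambda_j$, and the nonzero columns of $\mu_j$ form $d^{-1/2}\Lambda_jB_\theta$, whose top block is $d^{-1/2}I_d$. Thus (C1), (C3) and the local parts of (C2) hold for $\|\theta\|\le1$ and large $L$. Finally, $Q_j$ is within $C\|\theta\|$ of $\operatorname{diag}(0,\Lambda_j')$, and $Q_jB=0$. By Weyl's inequality, the condition on $\overline Q$ holds when $\|\theta\|\le c_2$, for a small $c_2\le1$. These distributions therefore belong to $\mathcal P$.

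*The prior.* Let $\theta\sim N(0,\sigma^2I)$ with $\sigma^2=c_3\bar\kappa/n\le c_3/p$. For a small $c_3\le1$, we have $\pi_0:=\operatorname{pr}(\|\theta\|>c_2)\le e^{-p}$.

Independently, let $D_j=q^{-1/2}Z_j$, where the $Z_j$ are independent standard Gaussian matrices conditioned on $\|Z_j\|\le3q^{1/2}$. The conditioning event has probability at least $1-e^{-q/2}\ge1/2$. Thus, the law of $Z_j$ has divergence at most $\log2$ from the Gaussian law.

Given $\Lambda_j$, the local sample has a sufficient statistic $y_j\sim N\{\theta,(n\Lambda_j')^{-1}\}$. We may therefore regard the message $M_j$ as a randomized function of $(\Lambda_j,y_j)$. Its probabilities are smooth in $\theta$. Given $\theta$, the messages are independent and their scores are centered. Consequently,
$$\mathcal I(\delta\mid\gamma,M_1,\ldots,M_m)=\frac q{\sigma^2}+\sum_jE\|\nabla_\delta\log\operatorname{pr}(M_j\mid\theta)\|^2\le\sum_j\mathcal I(\delta\mid\gamma,M_j). \tag{S.4}$$
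We show that each term on the right is at most $Cnp/\Upsilon$. For even $j$, this follows from
$$\mathcal I(\delta\mid\gamma,M_j)\le\mathcal I(\delta\mid\gamma,y_j)=q(n/\bar\kappa+\sigma^{-2})\le Cnp/\bar\kappa .$$

*An odd node.* We drop the index $j$. Given $(D,y)$, the vector $\theta$ is Gaussian with covariance $\Omega=(n\Lambda'+\sigma^{-2}I)^{-1}$. Consider the linear map
$$A(u,v)=\big(\sigma u,\ (c_3/n)^{1/2}v-\sigma Du\big),\qquad u,v\in\mathbb R^q .$$
Substitution into the quadratic form gives $A^T\Omega^{-1}A\preceq20I$. Hence $AA^T/40\preceq\Omega/2\preceq\sigma^2I/2$. On an enlarged probability space, we can thus write
$$\theta=\widetilde\theta+40^{-1/2}A(u,v),$$
where $(u,v)$ is standard normal and independent of $(D,y,\widetilde\theta,M)$.

Given $D$, the law of $\widetilde\theta$ is $N(0,\sigma^2I-AA^T/40)$. Its divergence from $N(0,\sigma^2I)$ is at most $q$, so the mutual information between $Z$ and $\widetilde\theta$ is at most $q$.

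Knowing $(\gamma,\widetilde\theta)$ is equivalent to knowing $(u,\widetilde\theta)$. Therefore,
$$\mathcal I(\delta\mid\gamma,M)\le\frac{40n}{c_3}\,\mathcal I_0,\qquad \mathcal I_0=\mathcal I\{v-(\bar\kappa/q)^{1/2}Zu\mid u,\widetilde\theta,M\}.$$
For every value of the conditioning variables, the Fisher information in $\mathcal I_0$ is at most that of $v$, namely $q$. If $b\ge p^2\lambda_n$, then $\Upsilon\le C$ and this bound suffices.

Suppose now that $b<p^2\lambda_n$. The length constraint is guaranteed only when $\|\theta\|\le c_2$, so we truncate. Let $M^*=M$ if $M$ has at most $p^2\lambda_n$ bits, and let $M^*$ be an overflow symbol otherwise. The overflow probability is at most $b/(p^2\lambda_n)+\pi_0$. By the source coding inequality, the entropy of $M^*$ is at most $1+b+p^2\lambda_n\pi_0\le Cb$.

For $O=(\widetilde\theta,M^*)$, the expected divergence of $Z$ given $O$ from the Gaussian law is thus at most $\log2+q+Cb$. Condition on $\|u\|$ and apply Lemma 3, with
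$$\eta=Cb/p,\qquad \tau=\bar\kappa\|u\|^2/q,\qquad a=-u/\|u\| .$$
To average over $\|u\|$, use $\log(1+tx)\ge\min(t,1)\log(1+x)$ and $E(q/\|u\|^2)=q/(q-2)\le3$. Off the overflow event, conditioning on $M$ and on $M^*$ agree. It follows that
$$\mathcal I_0\le\frac{Cb/p}{\log(1+\bar\kappa b/p^2)}+q\Big(\frac b{p^2\lambda_n}+\pi_0\Big)\le\frac{Cb/p}{\log(1+\bar\kappa b/p^2)} .$$
The last step uses $q\pi_0\le1\le b/(p\lambda_n)$ and $\log(1+\bar\kappa b/p^2)\le2\lambda_n$. Combined with $\mathcal I_0\le q$, this gives $\mathcal I_0\le Cp/\Upsilon$. Hence (S.4) is at most $CNp/\Upsilon$.

*From information to error.* Let $\widehat\delta$ be any estimate based on the messages. For $t>0$, consider the vector field
$$F(\delta)=\frac{\delta-\widehat\delta}{\max(\|\delta-\widehat\delta\|,t)} .$$
It has norm at most one. Its divergence is $q/t$ inside the ball of radius $t$ about $\widehat\delta$, and is nonnegative outside. Integration by parts under the posterior and the Cauchy–Schwarz inequality give
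$$\frac qt\operatorname{pr}(\|\widehat\delta-\delta\|<t)\le E\operatorname{div}F\le(CNp/\Upsilon)^{1/2}.$$
Thus $\|\widehat\delta-\delta\|\ge c(p\Upsilon/N)^{1/2}$ with probability at least $3/4$.

The first column of $BB^T$ is $(\mathbf e_1,\theta)/(1+\|\theta\|^2)$. Given $\widehat B$, take the $\delta$-block of the first column of $\widehat B\widehat B^T$, and divide it by the larger of $1/2$ and the first entry of that column. The resulting $\widehat\delta$ satisfies $\|\widehat\delta-\delta\|\le C\operatorname{dist}(\widehat B,B)$ whenever $\|\theta\|\le c_2$. Since $3/4-\pi_0>1/2$, some realization of $(\theta,D_1,D_3,\ldots)$ with $\|\theta\|\le c_2$ has the asserted property. ∎

### S6. Proof of Corollary 1

Apply Theorem 2 with $k=\min[p,\lfloor cb/\{p\log(1+\bar\kappa)\}\rfloor]$. The assumptions ensure that $k\ge1$, that $mk\ge C_0p$, and that the budget is met. This gives the second term of the minimum. Theorem 1 gives the first term when $\kappa\le p$. When $\kappa>p$, the second term is already at most $Cp\le C\kappa$.

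For the lower bounds, apply Theorem 3. In case (i), use $\log(1+x)\ge x\log2$ for $0\le x\le1$. In case (ii), $\bar\kappa b/p^2\ge\bar\kappa^{1/2}$, and $\log(1+\bar\kappa^{1/2})\ge\log(1+\bar\kappa)/2$. In general, $\Upsilon\ge c\min(\bar\kappa,1+p^2/b)$, which gives the last assertion. ∎
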